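# Multi-state models with censoring independent of the hitting step only: identifiability and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study first hitting times of a homogeneous Markov chain with $d$ non-terminal states, a common initial state and a state-independent jump rate, observed up to a random jump $L$. As in a recent paper of Escobar-Bach, Popier and Sahin, $L$ has an exponential moment and is independent of the number of jumps before absorption, and the expected number of observed visits to each non-terminal state exceeds a fixed, small enough constant. We let $L$ depend on the states visited, but not on the holding times. For non-constant $L$ with smallest value $\ell\ge1$, what can be learned is governed by $r=d-\ell$. If $r\ge2$, the hitting-time densities from intermediate states are not identifiable, so no estimator satisfies the risk bound stated in that paper. If $r\ge1$, the density from the initial state is identifiable exactly when $L$ can reach $2d-1$. In that case, without covariates, its minimax integrated squared error has order $n^{-1/(4r-2)}$, and its cure rate admits a uniformly consistent estimator exactly when the bound $\tau$ on the relaxation time is $o(n^{1/(4r-2)})$. With $\alpha$-Hölder dependence on a covariate of dimension $p$, the density rate is $n^{-\alpha/(2\alpha+p)}$ for $r=1$. For every $r\ge1$ it is $\tau(\tau^{4r-4}/n)^{2\alpha/(2\alpha+p)}$ when $\tau$ exceeds a constant and $n$ exceeds an explicit power of $\tau$.

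*Some key words:* Survival analysis, multi-state model, dependent censoring, phase-type distribution, minimax lower bound.

## 1 Introduction

Survival analysis deals with waiting times that are often cut short by the end of follow-up, and its methods differ in what they ask of the censoring. The Kaplan–Meier estimator [8] is valid when the censoring is independent of the event time. Multi-state methods such as [1] also use the intermediate events, and in exchange they usually require that censoring carry no information on any future transition. Several notions of independent censoring are compared in [13]. With no assumption at all, the survival function is not identifiable [15], and informative and non-informative drop-out can fit the same data equally well [11].

Building on the temporally consistent estimators of [10], Escobar-Bach, Popier and Sahin [6] estimate the hitting-time density of a covariate-dependent Markov chain from every starting state. Each trajectory is recorded up to a jump $L$, which they assume independent of the hitting step $S$ given the covariate. This is the Kaplan–Meier type of assumption. Their Theorem 3.1 states a risk bound that approaches $n^{-2\alpha/(2\alpha+p)}$. They prove no lower bound.

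In this article, we determine what this assumption allows when all individuals start in the same state, the holding times are independent of the path and of $L$, and every non-terminal state is observed with a frequency bounded below. The answer depends on the number $d$ of non-terminal states and on the number $\ell$ of jumps that are never censored, through $r=d-\ell$. For $r\ge2$, we construct two chains with different densities whose records have the same law. The theorem of [6] therefore needs a stronger assumption than the one stated. The density from the initial state remains identifiable if $L$ can reach $2d-1$, but each additional state slows its estimation: without covariates, the minimax rate is $n^{-1/(4r-2)}$ for $r\ge1$. With covariates our bounds match for $r=1$, and for every $r$ when the relaxation time is at most a small power of $n$. They do not match in the remaining range.

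The closest earlier results concern models whose states are hidden. Phase-type representations are not unique [12], and a phase-type law of order $d$ depends on $2d-1$ parameters [14]; see [3] for recent phase-type cure models. The exponent $4r-2$ is the one found by Heinrich and Kahn [7] for the mixing law of an $r$-component mixture. We borrow moment matching from [7, 17], and the projection of estimated moments onto the model from Wu and Yang [17]. Those lower bounds do not apply directly here, because every recorded state is visible. Our main step is to construct a censoring that makes the visible states uninformative while remaining exactly independent of $S$.

Section 2 describes the model and settles identifiability. Section 3 gives the estimator and the minimax rates. Section 4 contains an explicit example and discusses the designs used in [6]. All proofs are in Section 5.

## 2 Model description and identifiability

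### 2.1 Model

The state space consists of $\{1,\dots,d\}$ and one known terminal state, in which the chain is frozen. Given a covariate $Z=z$ in $\mathbb R^p$, the jump chain $Y$ starts from $Y_0=1$ and has a substochastic transition matrix $P_z$ on $\{1,\dots,d\}$. Its jump times $E_1<E_2<\cdots$ form a Poisson process with rate $\lambda_z\in[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$.

Let $S\le\infty$ be the step at which the terminal state is reached, and let $T=E_S$, with $E_\infty=\infty$. We write $f_T(\cdot,x,z)$ for the possibly defective density of $T$ for the chain started from $x$. As in [6], we observe $n$ independent copies of the record
$$\big(E_M,\ \delta,\ (Y_i)_{0\le i\le M},\ Z\big),\qquad M=L\wedge S,\quad \delta=\mathbb 1_{\{S\le L\}}.$$

**Assumption $(\mathcal C)$.** Given $Z$, the variable $L$ has law $(g_k)$ and is independent of $S$, and the jump times are independent of $(Y,L)$.

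The law $(g_k)$ is fixed. It is carried by the positive integers, is not a point mass, and has an exponential moment. We set
$$\ell=\min\{k:g_k>0\},\qquad g=g_\ell\in(0,1),\qquad r=d-\ell.$$
Independence between $L$ and the holding times is also used in the proofs of [6].

**Assumption $(\mathcal H)$.** The rate $\lambda_z$ and the entries of $P_z$ are Hölder functions of $z$ with exponent $\alpha\in(0,1]$ and constant $C_H>0$.

Let $N^x=\sum_{i=1}^M\mathbb 1_{\{Y_{i-1}=x\}}$. We denote by $\mathcal M_\tau$ the class of models that satisfy $(\mathcal C)$, $(\mathcal H)$ and, at every covariate value, the following two conditions:

- $\mathbb E[N^x\mid Z=z]\ge a$ for $x=1,\dots,d$;
- the restriction of $P_z$ to the states from which the terminal state can be reached has spectral radius at most $1-1/\tau$.

The first is the coverage condition of [6, Theorem 3.1]. It can only concern non-terminal states, since $N^x=0$ otherwise. The second bounds the relaxation time by $\tau$, and so fixes the geometric ratio in [6, Lemma 2.1]. It allows cured individuals and is void for $\tau=\infty$.

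Fix $\rho\in(0,1)$ with $\mathbb E[\rho^{-8dL}]<\infty$. Throughout, we assume
$$0<a\le a_0:=\frac{(1-g)(1-\rho)}{4d},\qquad \tau_0:=\max\Big\{\frac1{1-\rho},\,4d\Big\}\le\tau\le\infty.$$
The restrictions $a\le a_0$ and $\tau\ge\tau_0$ are needed only for the negative results.

We estimate at a fixed point $z$. The law of $Z$ is fixed and satisfies $\mathbb P(\|Z-z\|\le h)\asymp h^p$ for $h\le1$, as it does when its density is continuous and positive at $z$. The case $p=0$ means that there is no covariate. The minimax risks are
$$\mathcal R_n=\inf_{\hat f}\sup_{\mathcal M_\tau}\mathbb E\int_0^\infty\big(\hat f(t)-f_T(t,1,z)\big)^2dt,$$
$$\mathcal R_n^{\rm all}=\inf_{\hat f}\sup_{\mathcal M_\tau}\mathbb E\int_0^\infty\max_{x\le d}\big(\hat f(t,x)-f_T(t,x,z)\big)^2dt.$$
The second uses the loss of [6].

**Notation.** For vectors and matrices, $\|\cdot\|$ is the largest modulus of an entry. The positive constants $c,C$ may depend on the fixed quantities above, but not on $n$, $\tau$ or the bandwidth.

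### 2.2 Identifiability

A quantity is identifiable if it takes the same value in any two models of $\mathcal M_\tau$ whose records have the same law.

**Theorem 2.1.**

1. *If $r\le0$, all the densities $f_T(\cdot,x,z)$ are identifiable.*
2. *If $r\ge1$, the density $f_T(\cdot,1,z)$ is identifiable if and only if $\mathbb P(L\ge2d-1)>0$. When this holds and $r=1$, all the densities are identifiable.*
3. *If $r\ge2$, the family $(f_T(\cdot,x,z))_{x\le d}$ is not identifiable, and $\inf_n\mathcal R_n^{\rm all}>0$.*

*In each counterexample, nothing depends on the covariate, and in one of the two models $L$ is independent of the whole process.*

**Remark 2.1.** Both models in part 3 satisfy the assumptions of [6, Theorem 3.1], whose bound tends to zero for suitable tuning. That statement therefore fails for every estimator. Its proof uses that the expected number of observed transitions from $x$ to $x'$ is $P_z(x,x')\,\mathbb E[N^x\mid Z=z]$. This identity holds when $L$ is independent of the whole chain, which may be what was intended. By the last sentence of Theorem 2.1, the data cannot confirm that stronger assumption.

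When $r\le0$, the first $d$ jumps are never censored and they determine $P_z$. We do not study this case further.

### 2.3 Stability

For a substochastic matrix $P$, put $b=\mathbf 1-P\mathbf 1$ and
$$\sigma_j(P)=(P^j\mathbf 1)_1,\qquad u_P(s)=\sum_{j\ge1}(1+s)^{-j}P^{j-1}b\quad(\operatorname{Re}s\ge0).$$
Thus $\sigma_j(P)$ is the probability of $\{S>j\}$, and $u_P(s)_x$ is the Laplace transform of the hitting-time density from $x$ at unit jump rate.

Let $\Gamma(P)$ be the vector that lists the probabilities of all values of $(Y_1,\dots,Y_\ell)$, followed by $\sigma_1(P),\dots,\sigma_{2d-1}(P)$. We call $P$ *$\kappa$-accessible* if every non-terminal state can be reached from state 1 through transitions of probability at least $\kappa$.

The coverage condition implies accessibility. Choose $k_0$ with $\mathbb E(L-k_0)_+\le a/2$. Since $N^x\le\sum_{j<k_0}\mathbb 1_{\{Y_j=x\}}+(L-k_0)_+$, some path from 1 to $x$ has probability at least $\kappa_0:=a/(2k_0d^{k_0})$. Hence each $P_z$ is $\kappa_0$-accessible.

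**Proposition 2.1.** *Let $r\ge1$, let $P,P'$ be $\kappa$-accessible, and put $\eta=\|\Gamma(P)-\Gamma(P')\|$. There is $C=C(d,\kappa)$ such that, for all $\omega>0$,*
$$|u_P(\mathrm i\omega)_x-u_{P'}(\mathrm i\omega)_x|\le C\eta\big(\omega^{-1}+\omega^{-(2r-1)}\big)$$
*for $x=1$. If $r=1$, this holds for every $x$.*

## 3 Kernel based approach and minimax rates

In this section we assume that $r\ge1$ and $\mathbb P(L\ge2d-1)>0$.

Let $0<h\le h_0:=\min\{1,(\kappa_0/(2C_H))^{1/\alpha}\}$, and keep the records with $\|Z-z\|\le h$. If there is none, use arbitrary admissible values below. If $p=0$, keep all records, and read $h^\alpha$ as 0 and $h^p$ as 1.

1. Form $\hat\Gamma$ from the empirical law of $(Y_1,\dots,Y_\ell)$ and the Kaplan–Meier estimates of $\sigma_1,\dots,\sigma_{2d-1}$. The latter are Beran's estimates [2] with a uniform kernel.
2. Consider the pairs $(P^\circ,\hat P)$ of substochastic matrices such that $\hat P$ is $\kappa_0$-accessible, satisfies the spectral condition of $\mathcal M_\tau$, and $\|P^\circ-\hat P\|\le C_Hh^\alpha$. From a countable dense family of such pairs, choose one that minimizes $\|\Gamma(P^\circ)-\hat\Gamma\|$ up to $1/n$.
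3. Let $1/\hat\lambda$ be the average of $E_M/M$, projected onto $[1/\lambda_{\max},1/\lambda_{\min}]$.

The estimator $\hat f(\cdot,x)$ is the hitting-time density from $x$ of the chain $(\hat\lambda,\hat P)$. It uses the constants of the class, and we make no claim about its computational cost. The auxiliary matrix $P^\circ$ absorbs the first-order smoothing bias, so the instability in Proposition 2.1 acts only on a bias of order $h^{2\alpha}$.

**Proposition 3.1.** *Put $v=h^{4\alpha}+(nh^p)^{-1}$. Uniformly over $\mathcal M_\tau$,*
$$\mathbb E\int_0^\infty\big(\hat f(t,1)-f_T(t,1,z)\big)^2dt\le C\min\Big\{\tau h^{2\alpha}+\tau^{4r-3}v,\ \ h^\alpha+v^{1/(4r-2)}\Big\}.$$
*If $r=1$, the same bound holds with a maximum over the starting state inside the integral.*

To state the main result, define
$$\tau_*=\min\big\{\tau,\ n^{1/(4r-2+p/\alpha)}\big\},\qquad \varrho_n=\tau_*\Big(\frac{\tau_*^{4r-4}}{n}\Big)^{2\alpha/(2\alpha+p)}.$$

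**Theorem 3.1.** *Assume that $r\ge1$ and $\mathbb P(L\ge2d-1)>0$. Then $\mathcal R_n\ge c\varrho_n$ for every $n\ge1$. This bound is attained in the following cases.*

1. *If $p=0$, then $\mathcal R_n\asymp\min\{\tau^{4r-3}/n,\ n^{-1/(4r-2)}\}$.*
2. *If $r=1$, then $\mathcal R_n\asymp\mathcal R_n^{\rm all}\asymp\min\{\tau n^{-2\alpha/(2\alpha+p)},\ n^{-\alpha/(2\alpha+p)}\}$.*
3. *If $r\ge2$ and $n\ge\tau^{(4r-4)(2+p/(2\alpha))}$, then $\mathcal R_n\asymp\tau(\tau^{4r-4}/n)^{2\alpha/(2\alpha+p)}$.*

*Moreover, for $r\ge2$ and every $\tau$, we have $\mathcal R_n\le Cn^{-1/(4r-2+(r-1/2)p/\alpha)}$.*

For fixed finite $\tau$, the order $n^{-2\alpha/(2\alpha+p)}$ sought in [6] is thus attainable for the initial state. Each additional state divides the effective sample size by $\tau^4$.

**Remark 3.1.** For $r\ge2$, $p\ge1$ and $\tau=\infty$, the lower bound is $n^{-1/(4r-2+p/\alpha)}$. It differs from the upper bound in the coefficient of $p/\alpha$. We do not determine the rate for $r\ge2$ and $p\ge1$ outside the range of case 3.

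The same exponent governs the cure rate $\mathbb P(T=\infty)$ from the initial state.

**Theorem 3.2.** *Assume that $p=0$, $r\ge1$ and $\mathbb P(L\ge2d-1)>0$, and let $\tau=\tau(n)\ge\tau_0$. The minimax squared error for $\mathbb P(T=\infty)$ over $\mathcal M_\tau$ tends to zero if and only if $\tau=o(n^{1/(4r-2)})$.*

## 4 An example and the bone marrow design

Here is an instance of Theorem 2.1(3), with $d=3$ and $\ell=1$. State 1 leads to state 2 or 3 with equal probabilities. At each jump, death has probability $2/3$ from state 2 and $1/3$ from state 3. A survivor moves to state 2 or 3 with equal probabilities.

An individual is followed beyond the first jump with the probability given below. Retained individuals receive an independent value $L\ge2$, and the others have $L=1$.

| | $Y_{S-1}=2$ | $Y_{S-1}=3$ |
|---|---|---|
| $Y_1=2$ | $1/4$ | $1$ |
| $Y_1=3$ | $1/8$ | $1/2$ |

Section 5.3 shows that $L$ is independent of $S$. It also shows that the records have exactly the law of an independently censored chain in which both states have death probability $1/2$. A hazard ratio of two is therefore invisible at every sample size.

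The simulations of [6] have $\ell>d$. Their bone marrow data have a common initial state and $d=4$. According to their Figure 7, every patient has a first recorded jump. Of the 1771 patients who move first to their state 4, at most 1197 have a second one. This design corresponds to $\ell=1$ and $r=3$.

For these values, identification of the initial density requires $\mathbb P(L\ge7)>0$, and the rate for $p=0$ and $\tau=\infty$ is then $n^{-1/10}$. These statements concern the whole class and do not use prior knowledge of forbidden transitions.

## 5 Proof

### 5.1 Technical lemmas

Write $V_P(s)=((1+s)I-P)^{-1}$ and $D_P(s)=\det((1+s)I-P)$. For $\operatorname{Re}s\ge0$ and $s\ne0$, we have $\|u_P(s)\|\le1$ and
$$u_P=V_Pb=\mathbf 1-sV_P\mathbf 1,\qquad u_P-u_{P'}=V_P(P-P')(u_{P'}-\mathbf 1).\tag{1}$$

**Lemma 5.1.** *For $\omega>0$, with constants depending only on $d$,*
$$|D_P(\mathrm i\omega)|\ge c\omega^d,\qquad\|V_P(\mathrm i\omega)\|\le\frac C\omega,\qquad\|u_P(\mathrm i\omega)-u_{P'}(\mathrm i\omega)\|\le\frac{C\|P-P'\|}{\omega}.$$
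*If a path through $\ell+1$ distinct non-terminal states has all its transition probabilities at least $\kappa$, then also $|D_P(\mathrm i\omega)|\ge c\kappa^\ell\omega^r$.*

*Proof.* We use two classical results.

First, each eigenvalue $\mu$ of $I-P$ satisfies $\operatorname{Re}\mu\ge|\operatorname{Im}\mu|\tan(\pi/d)$ when $d\ge3$, and is real and non-negative when $d\le2$ [5, 9]. Thus $|\mathrm i\omega+\mu|\ge c(\omega+|\mu|)$, which gives $|D_P(\mathrm i\omega)|\ge cD_P(\omega)$.

Second, the matrix tree theorem [4] expresses $D_P(s)$ as a sum over acyclic configurations. In a configuration, each state $x$ points to another non-terminal state $x'$ with weight $P(x,x')$, points to the terminal state with weight $b_x$, or is a root with weight $s$. The weights are multiplied. The same theorem shows that the entries of the adjugate $D_PV_P$ are polynomials in $s$ with non-negative coefficients.

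Making all states roots gives $D_P(\omega)\ge\omega^d$. Using the $\ell$ edges of the path and $r$ roots gives $D_P(\omega)\ge\kappa^\ell\omega^r$. Finally, $|V_P(\mathrm i\omega)|\le CV_P(\omega)\le C/\omega$ entrywise, and (1) gives the bound on $u_P-u_{P'}$. $\square$

The next two lemmas construct the censoring. Let $\mathbb Q,\mathbb Q'$ be the laws of $Y$ under $P,P'$, and let $\mathcal F_k$ be generated by $Y_0,\dots,Y_k$. We write $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$.

**Lemma 5.2.** *Assume that $\mathbb Q=\mathbb Q'$ on $\mathcal F_\ell$. For each $k>\ell$, let $\mu_k$ be a probability law on paths such that*

- *$(1-g)\mu_k\le\mathbb Q'$;*
- *$S$ has the same law under $\mu_k$ and $\mathbb Q'$;*
- *$|\mu_k-\mathbb Q|\le\Delta_k\mathbb Q$ on $\mathcal F_k$, where $\Delta_k=\infty$ means no constraint.*

*Then the chain $P'$ admits a censoring satisfying $(\mathcal C)$ under which $Y$ has law $\mu_k$ given $L=k>\ell$. Compare its record with that of the independently censored chain $P$ with the same jump rate. The squared Hellinger distance between their laws is at most $C\sum_{k>\ell}g_k(\Delta_k^2\wedge1)$.*

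*Proof.* The measure
$$\mu_\ell=\frac1g\Big(\mathbb Q'-\sum_{k>\ell}g_k\mu_k\Big)$$
is a probability law, under which $S$ has the same law as under $\mathbb Q'$. Draw $L$ from $(g_k)$, then $Y$ from $\mu_L$, and draw the jump times independently. Then $Y$ has law $\mathbb Q'$ and $S$ is independent of $L$.

The record is a function of $(L,Y_0,\dots,Y_L)$ and the jump times. Its squared Hellinger distance is therefore at most $\sum_{k\ge\ell}g_kH^2(\mu_k|_{\mathcal F_k},\mathbb Q|_{\mathcal F_k})$. For $k>\ell$, the squared distance in this sum is at most $\Delta_k^2\wedge2$.

On $\mathcal F_\ell$ we have $0\le\mu_k\le\mathbb Q/(1-g)$ for $k>\ell$. Hence, on $\mathcal F_\ell$,
$$|\mu_\ell-\mathbb Q|\le\frac1{g(1-g)}\sum_{k>\ell}g_k(\Delta_k\wedge1)\,\mathbb Q.$$
The Cauchy–Schwarz inequality bounds the term $k=\ell$. $\square$

Let $c'_j(x)$ be the probability of $\{S=j\}$ for the chain $P'$ started from $x$. Put $\gamma_j=\min_{x\le d}c'_j(x)$ and $\gamma=\sum_{j\ge1}\gamma_j$. This common part, in the sense of Doeblin, lets us change the law of the first $k$ steps without changing the law of $S$.

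**Lemma 5.3.** *Assume that $\gamma>0$, that $\mathbb Q$ has a density $\Lambda$ with respect to $\mathbb Q'$ on $\mathcal F_k$, and that $S_k=S\wedge(k+1)$ has the same support under both laws. Define*
$$J=\frac{\mathbb Q'(S_k=j)}{\mathbb Q(S_k=j)}\quad\text{on }\{S_k=j\}.$$
*Suppose that $\Lambda J\le1+\gamma g$ everywhere and $\Lambda J\ge1-\gamma g$ on $\{S>k\}$. Then there is a law $\mu_k$ that satisfies the first two conditions of Lemma 5.2 and equals $J\mathbb Q$ on $\mathcal F_k$.*

*The two inequalities hold, and $J\ge1/2$, whenever $|\log\Lambda|\le\frac12\log(1+\gamma g)$.*

*Proof.* Put $\varphi=\Lambda J-1$. It is $\mathcal F_k$-measurable, and $\mathbb E_{\mathbb Q'}[\varphi\mid S_k]=0$. Define
$$\frac{d\mu_k}{d\mathbb Q'}=1+\varphi W,\qquad W=\begin{cases}1,&S\le k,\\[2pt] \dfrac{\gamma_{S-k}}{\gamma\,c'_{S-k}(Y_k)},&k<S<\infty,\\[8pt] 0,&S=\infty.\end{cases}$$
Since $0\le W\le1/\gamma$, this density lies in $[0,1+g]$. Hence $(1-g)\mu_k\le\mathbb Q'$.

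By the Markov property, $\mathbb E_{\mathbb Q'}[W\mid\mathcal F_k]=1$. Thus $\mu_k$ is a probability law equal to $J\mathbb Q$ on $\mathcal F_k$. For $j\ge1$,
$$\mathbb E_{\mathbb Q'}[\varphi W;\,S=k+j]=\frac{\gamma_j}\gamma\,\mathbb E_{\mathbb Q'}[\varphi;\,S>k]=0.$$
The corresponding expectations on $\{S=j\}$, $j\le k$, and on $\{S=\infty\}$ also vanish. So the law of $S$ is unchanged.

The last assertion follows from $|\log J|\le\sup|\log\Lambda|$. $\square$

We also use Le Cam's two-point bound [16, Chapter 2]. Suppose that two models have targets at distance $\Delta$ and record laws at squared Hellinger distance $H^2$. Then every estimator has, under one of them, a squared error with expectation at least
$$\frac{\Delta^2}{16}\Big(1-\frac{H^2}2\Big)^{2n}.\tag{2}$$

### 5.2 Proof of Proposition 2.1

Call a transition of $P$ *strong* if its probability is at least $\kappa$. Suppose that a strong simple path of at most $\ell-1$ steps leads from 1 to $x$. Let $w\ge\kappa^d$ and $w'$ be its probabilities under $P$ and $P'$. Both $|w-w'|$ and $|wP(x,x')-w'P'(x,x')|$ are at most $C\eta$. Hence
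$$\|P(x,\cdot)-P'(x,\cdot)\|\le C\eta.\tag{3}$$

If every state is reached in this way, Lemma 5.1 proves the proposition. The same is true with $P$ and $P'$ exchanged. We may therefore assume that each matrix has a strong simple path with $\ell$ edges starting from state 1. Lemma 5.1 then gives
$$|D_PD_{P'}(\mathrm i\omega)|\ge c\max\{\omega^{2r},\omega^{2d}\}.\tag{4}$$

By (1) and Cramer's rule, $R_x=D_PD_{P'}(u_P-u_{P'})_x$ is a polynomial of degree at most $2d-1$ that vanishes at 0. If its coefficients are $O(\eta)$, then $|R_x(\mathrm i\omega)|\le C\eta(\omega+\omega^{2d-1})$, and (4) gives the result. It remains to bound these coefficients.

For $x=1$, put $\zeta=1+s$. For $|\zeta|>1$,
$$\frac{R_1(s)}s=\det(\zeta I-P)\det(\zeta I-P')\sum_{j\ge0}\big(\sigma_j(P')-\sigma_j(P)\big)\zeta^{-j-1}.$$
The left side is a polynomial in $\zeta$. The product of the determinants has degree $2d$ and bounded coefficients. Only the terms $j\le2d-1$ contribute to non-negative powers of $\zeta$, so the coefficients of $R_1$ are $O(\eta)$.

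Now let $r=1$. The strong path of $P$ visits all $d$ states, and (3) holds for all of them except possibly the last one, $x^*$. Take $s\in[1,2]$ and write $u_P-u_{P'}=V_Pe$, with $e=(P-P')(u_{P'}-\mathbf 1)$. Then $e_x=O(\eta)$ for $x\ne x^*$.

The entries of $V_P(s)$ lie in $[0,1]$, and $V_P(s)(1,x^*)\ge(\kappa/3)^d$. The bound on $R_1$ gives $(V_Pe)_1=O(\eta)$, so $e_{x^*}=O(\eta)$ as well. Thus every $R_x$ is $O(\eta)$ on $[1,2]$. Its degree is bounded, so its coefficients are $O(\eta)$. $\square$

### 5.3 Proof of Theorem 2.1

**Identifiable cases.** The path $(Y_1,\dots,Y_\ell)$ is always observed. Assumption $(\mathcal C)$ gives $\mathbb E[E_M/M\mid Z]=1/\lambda_Z$ and, with $G_j=\mathbb P(L\ge j)$,
$$\mathbb P(M\ge j\mid Z)=G_j\,\sigma_{j-1}(P_Z),\qquad\mathbb P(M=j,\delta=1\mid Z)=G_j\,(\sigma_{j-1}-\sigma_j)(P_Z).\tag{5}$$
If $G_{2d-1}>0$, the law of the record determines $\lambda_Z$ and $\Gamma(P_Z)$ almost surely, and hence at $z$ by continuity. Proposition 2.1 with $\eta=0$ gives the positive assertions of part 2.

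If $r\le0$, every state is reached in at most $d-1\le\ell-1$ strong steps. The argument for (3) uses only the first $\ell$ steps, so it identifies $P_z$. This proves part 1.

**Common structure of the counterexamples.** The following conventions also apply in Sections 5.5 and 5.6. The jump rate is $\lambda_{\min}$. The states $x_i=\ell+i$, $1\le i\le r$, form the *block*. To *move forward* means to jump to $x+1$ from $x<\ell$, and to a uniformly chosen block state from $\ell$. To *die* means to jump to the terminal state.

The block cannot be entered before step $\ell$. Two matrices that differ only in their block rows therefore give the same law on $\mathcal F_\ell$.

In every construction, each non-terminal state is visited by step $\ell$ with probability at least $(1-\rho)/(2d)$, and $\mu_k\ge\mathbb Q/2$ on $\mathcal F_\ell$ for $k>\ell$. Such a visit is counted in $N^x$ when $L>\ell$. Hence $\mathbb E[N^x]\ge a_0$ in both models.

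In this subsection, the states $1,\dots,\ell$ always move forward, and each block state dies with probability at least $1/4$. The spectral radius is then at most $(3/4)^{1/d}\le1-1/(4d)$, as required.

**Part 3.** Let $q_1=\frac12-\xi$, $q_2=\frac12+\xi$ and $q_i=\frac12$ for $i>2$, where $0<\xi\le1/4$. On the block, set
$$P(x_i,x_j)=q_j/r,\qquad P'(x_i,x_j)=q_i/r,$$
and let the remaining probability be that of death. This transposition is the classical time reversal of a phase-type representation.

A path that visits $x_{i_0},\dots,x_{i_m}$ and then dies has respective probabilities
$$\frac{q_{i_1}\cdots q_{i_m}}{2r^{m+1}}\qquad\text{and}\qquad\frac{q_{i_0}\cdots q_{i_{m-1}}(1-q_{i_m})}{r^{m+1}}.$$
Both sum to $2^{-m-1}$ over $i_0,\dots,i_m$, so $S$ has the same law under $\mathbb Q$ and $\mathbb Q'$. Their ratio is
$$\frac{d\mathbb Q}{d\mathbb Q'}=\frac{q_{i_m}}{2q_{i_0}(1-q_{i_m})}\le\frac{1+2\xi}{(1-2\xi)^2},$$
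which is at most $1/(1-g)$ for small $\xi$.

Lemma 5.2 applies with $\mu_k=\mathbb Q$ and $\Delta_k=0$, so the two records have the same law. The densities from $x_1$ are continuous and take the different values $\lambda_{\min}/2$ and $\lambda_{\min}(\frac12+\xi)$ at $t=0$. By (2), this proves part 3. The example of Section 4 has $\xi=1/6$ and $g=2/3$, and its table lists $(1-g)\,d\mathbb Q/d\mathbb Q'$.

**Part 2 when $L\le2d-2$.** We first find $P$ such that both $(e_1^\top P^j)_{j<d}$ and $(P^j\mathbf 1)_{j<d}$ are bases, where $e_1$ is the first coordinate vector. Let $x_i$ loop with probability $q_i$ and die otherwise, with distinct $q_i\in(0,1/2)$. Then
$$\sum_{j\ge0}\sigma_j(P)\zeta^{-j-1}=\sum_{j<\ell}\zeta^{-j-1}+\frac{\zeta^{-\ell}}r\sum_{i=1}^r\frac1{\zeta-q_i}.$$
This function has $r$ simple poles at the $q_i$. It also has a pole of order $\ell$ at 0, because $r^{-1}\sum_i1/q_i\ne1$. A linear dependence in either family would give a recurrence of order less than $d$ for $(\sigma_j)$, and so fewer than $d$ poles counted with multiplicity. Both families are therefore bases.

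They remain bases after a small perturbation. We may thus assume that the block rows have all their $d$ entries positive and sums below $1/2$.

Choose vectors $y,w$ such that $e_1^\top P^jy$ and $w^\top P^j\mathbf 1$ vanish for $j\le d-2$ and equal 1 for $j=d-1$. Since $e_1^\top P^j=e_{j+1}^\top$ for $j<\ell\le d-1$, the vector $y$ is supported on the block. For small $\xi>0$, the matrix $P'=P+\xi yw^\top$ is substochastic, has the same zero entries as $P$, and differs from it only in the block rows.

By induction, $P'^k\mathbf 1=P^k\mathbf 1$ for $k\le d-1$. Consequently,
$$\sigma_j(P')-\sigma_j(P)=\xi\sum_{i+k=j-1}(e_1^\top P^iy)(w^\top P'^k\mathbf 1)$$
vanishes for $j\le2d-2$ and equals $\xi$ for $j=2d-1$. The two densities from state 1 thus have different Laplace transforms.

For $\ell<k\le2d-2$, we have $J=1$ in Lemma 5.3. As $\xi\to0$, $\Lambda$ tends to 1 uniformly, while $\gamma\ge\gamma_{\ell+1}$ stays bounded away from zero. For small $\xi$, we obtain laws $\mu_k$ equal to $\mathbb Q$ on $\mathcal F_k$. Larger values of $k$ have $g_k=0$, and for them we take $\mu_k=\mathbb Q'$. By Lemma 5.2, the two records have the same law. $\square$

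### 5.4 Proof of Proposition 3.1

**Error on $\Gamma$.** Let $\bar P=\mathbb E[P_Z\mid\|Z-z\|\le h]$, so that $\|\bar P-P_z\|\le C_Hh^\alpha$. For any fixed polynomial $F$ in the matrix entries, the linear term of its Taylor expansion at $\bar P$ has mean zero. Therefore
$$\big|\mathbb E[F(P_Z)\mid\|Z-z\|\le h]-F(\bar P)\big|\le Ch^{2\alpha}.$$
The number $N$ of retained records is binomial, and
$$\mathbb E[N^{-1};N\ge1]+\mathbb P(N=0)\le C/(nh^p).$$
Thus the empirical law of $(Y_1,\dots,Y_\ell)$ has mean squared error at most $Cv$ about its value under $\bar P$.

Write $\bar\sigma_j=\sigma_j(\bar P)$. Let $\hat A_j$ and $\hat B_j$ be the local frequencies of $\{M\ge j\}$ and $\{M=j,\delta=1\}$. By (5), they have mean squared error at most $Cv$ about $A_j=G_j\bar\sigma_{j-1}$ and $B_j=G_j(\bar\sigma_{j-1}-\bar\sigma_j)$.

The Kaplan–Meier recursion is $\hat\sigma_j=\hat\sigma_{j-1}(1-\hat B_j/\hat A_j)$, with $\hat\sigma_0=1$ and $0/0=0$. Since $0\le\hat B_j\le\hat A_j$,
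$$|\hat\sigma_j-\bar\sigma_j|\le|\hat\sigma_{j-1}-\bar\sigma_{j-1}|+\frac{|\hat A_j-A_j|+|\hat B_j-B_j|}{G_j}.$$
Hence $\mathbb E\|\hat\Gamma-\Gamma(\bar P)\|^2\le Cv$. The pair $(\bar P,P_z)$ is admissible in step 2 of the estimator, so
$$\eta:=\|\Gamma(P^\circ)-\Gamma(\bar P)\|\le1\qquad\text{satisfies}\qquad\mathbb E[\eta^2]\le Cv.$$

**Error on the transform.** Both $P^\circ$ and $\bar P$ are $\kappa_0/2$-accessible. Let $U=(u_{\hat P}-u_{P_z})_x$, where $x=1$, or $x$ is arbitrary if $r=1$. Apply Proposition 2.1 to $(P^\circ,\bar P)$, and Lemma 5.1 to $(\hat P,P^\circ)$ and $(\bar P,P_z)$. This gives
$$|U(\mathrm i\omega)|\le C\min\Big\{1,\ \frac{h^\alpha+\eta}\omega+\frac\eta{\omega^{2r-1}}\Big\}.\tag{6}$$
Integrating,
$$\int_0^\infty|U(\mathrm i\omega)|^2d\omega\le C\big(h^\alpha+\eta^{1/(2r-1)}\big).\tag{7}$$

Now let $\tau<\infty$. The transform $u_P$ involves only the states from which the terminal state can be reached. So $U$ is a polynomial of degree at most $2d$, divided by at most $2d$ factors $s+\mu$ with $\operatorname{Re}\mu\ge1/\tau$. For $0\le\omega\le2/\tau$, each factor satisfies $|\mu|/3\le|\mathrm i\omega+\mu|\le3|\mu|$.

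Equivalence of norms on polynomials of bounded degree, after rescaling by $\tau$, gives
$$\sup_{0\le\omega\le1/\tau}|U(\mathrm i\omega)|\le C\sup_{1/\tau\le\omega\le2/\tau}|U(\mathrm i\omega)|\le C\big(\tau h^\alpha+\tau^{2r-1}\eta\big).\tag{8}$$
Using (8) below $1/\tau$ and (6) above it, we obtain
$$\int_0^\infty|U(\mathrm i\omega)|^2d\omega\le C\big(\tau h^{2\alpha}+\tau^{4r-3}\eta^2\big).\tag{9}$$

**Error on the rate.** At jump rate $\lambda$, the transform is $u_P(\mathrm i\omega/\lambda)$. Since $du_P/ds=-V_Pu_P$, Lemma 5.1 bounds its derivative in $\lambda$ by $C\min\{1,1/\omega\}$. By Plancherel's theorem, replacing $\hat\lambda$ with $\lambda_z$ changes the density by at most $C|\hat\lambda-\lambda_z|$ in $L^2$.

Given $Z$, the variable $E_M/M$ has mean $1/\lambda_Z$ and variance at most $\lambda_{\min}^{-2}$. Hence
$$\mathbb E(\hat\lambda-\lambda_z)^2\le C\min\{1,\ h^{2\alpha}+(nh^p)^{-1}\},$$
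which is at most a constant times each of the two claimed bounds.

The result follows from Plancherel's theorem, (7), (9) and Jensen's inequality. When $r=1$, we bound the maximum over $x$ by the sum. $\square$

### 5.5 Proof of Theorem 3.1

**Upper bounds.** We apply Proposition 3.1. For $p=0$ we have $v=1/n$, which gives case 1. For $r=1$, take $h=h_0n^{-1/(2\alpha+p)}$.

In case 3, take $h=h_0(\tau^{4r-4}/n)^{1/(2\alpha+p)}$. The condition on $n$ implies $\tau_*=\tau$ and $\tau^{4r-4}h^{2\alpha}\le1$. The first bound of the proposition is then at most $C\tau h^{2\alpha}$.

For the last assertion of the theorem, use the second bound with $h=h_0n^{-1/(4\alpha+p)}$.

**A family of slow chains.** State 1 loops with probability $\rho$, and otherwise dies or moves forward with equal probabilities. The states $2,\dots,\ell$ always move forward.

Let $0<\varepsilon\le1/\tau_0$, $0\le q_1<\dots<q_r\le r+2$ and $\theta_2,\dots,\theta_r\in(0,1)$. The block state $x_i$ loops with probability $1-\varepsilon q_i\ge1/2$. If $i\ge2$, it jumps to $x_1$ with probability $\varepsilon\theta_i(q_i-q_1)$. Otherwise it dies. Constants below do not depend on $\varepsilon$.

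By induction, the probability of surviving $j$ steps from $x_i$, $i\ge2$, is $(1-\theta_i)(1-\varepsilon q_i)^j+\theta_i(1-\varepsilon q_1)^j$. The probability of surviving $j$ steps after entering the block is therefore
$$\sum_{i=1}^rw_i(1-\varepsilon q_i)^j=\sum_{k=0}^j\binom jk(-\varepsilon)^km_k,\qquad m_k=\sum_iw_iq_i^k,\tag{10}$$
where $w_i=(1-\theta_i)/r$ for $i\ge2$ and $w_1=1-\sum_{i\ge2}w_i$. The jumps to $x_1$ allow the weights $w_i$ to vary while the entrance law, which is observed, stays fixed.

Start from $q_i=i+1$ and $\theta_i=1/2$. At this point the map $(q,\theta)\mapsto(m_1,\dots,m_{2r-1})$ has an invertible differential. Indeed, a vector in its kernel satisfies $\sum_i(\dot w_iF(q_i)+w_i\dot q_iF'(q_i))=0$ for every polynomial $F$ of degree at most $2r-1$. It is zero by Hermite interpolation.

The inverse function theorem gives a smooth curve $\xi\in[0,\xi_0]\mapsto(q,\theta)$ along which $m_0,\dots,m_{2r-2}$ are constant and $m_{2r-1}$ increases by $\xi$. For $\deg F\le2r-1$, it satisfies
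$$\frac d{d\xi}\sum_iw_iF(q_i)=\text{the coefficient of }q^{2r-1}\text{ in }F.\tag{11}$$
Let $P^{(\xi)}$ be the corresponding matrix. We decrease the constant $\xi_0$ when needed.

**Closeness of the records.** We apply the lemmas with $P=P^{(0)}$ and $P'=P^{(\xi)}$. Since $|m_k(\xi)-m_k(0)|\le\xi C^k$, the probability (10) changes by at most $C\xi(j\varepsilon)^{2r-1}$ when $j\varepsilon\le1$. Conditioning on the entrance step gives the same bound for $\sigma_j$.

The loop at state 1 gives $\mathbb Q(S_k=j)\ge c\rho^k$ for $1\le j\le k+1$. Hence, at any horizon $k\le1/\varepsilon$,
$$|J-1|\le C\xi(k\varepsilon)^{2r-1}\rho^{-k}.\tag{12}$$

Apart from loops, a path makes at most two jumps from block states. The probability of each changes by a factor $e^{O(\xi)}$, and that of each loop by a factor $e^{O(\xi\varepsilon)}$. At every horizon $k$, therefore,
$$|\log\Lambda|\le C\xi(1+k\varepsilon).\tag{13}$$

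From any state, the chain can go straight to the block, loop there, and die at step $j$. For $\ell<j\le\ell+1/\varepsilon$, this has probability at least $c\varepsilon$. Hence $\gamma\ge c$.

If $\xi_0$ is small, Lemma 5.3 now provides $\mu_k$ for every $\ell<k\le1/\varepsilon$, with $\Delta_k$ bounded by the right side of (12). For $k>1/\varepsilon$, take $\mu_k=\mathbb Q'$. Then (13) gives $\Delta_k\le C\xi k\varepsilon\,e^{C\xi k}$, which obeys the same bound when $C\xi_0\le\log(1/\rho)$.

Lemma 5.2 yields a censoring of $P^{(\xi)}$ for which
$$H^2\le C\xi^2\varepsilon^{4r-2}\,\mathbb E\big[L^{4r-2}\rho^{-2L}\big]\le C\xi^2\varepsilon^{4r-2}.\tag{14}$$

**Separation of the densities.** By (10), the time spent in the block at unit rate has Laplace transform $1-\psi(\xi)$ at $s=\varepsilon$, where $\psi(\xi)=\sum_iw_i/(1+q_i)$. With the nodes $q_i$ taken at $\xi=0$, the polynomial
$$F(q)=\frac1{1+q}\Big(1-\prod_{i=1}^r\frac{(q-q_i)^2}{(1+q_i)^2}\Big)$$
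has the same values and derivatives as $1/(1+q)$ at the nodes. By (11), $\psi'(0)=-\prod_i(1+q_i)^{-2}\ne0$.

The transform of the entrance time at $s=\varepsilon$ does not depend on $\xi$, and is at least $2^{-\ell-1}(1-\rho)$. So $|u_{P'}(\varepsilon)_1-u_P(\varepsilon)_1|\ge c\xi$. By the Cauchy–Schwarz inequality, the two densities from state 1 satisfy
$$\int_0^\infty\big(f^{(\xi)}-f^{(0)}\big)^2dt\ge c\,\varepsilon\xi^2.\tag{15}$$

**Choice of the parameters.** Let
$$\varepsilon=\frac1{\tau_*\vee\tau_0},\qquad\xi_1=c_1\tau_*\Big(\frac{\tau_*^{4r-4}}n\Big)^{\alpha/(2\alpha+p)},$$
where $c_1\le\xi_0$ is a small constant. The definition of $\tau_*$ gives $\xi_1\le c_1$ and $\varepsilon\asymp1/\tau_*$. The matrices are triangular after reordering the states, with spectral radius at most $\max\{\rho,1-\varepsilon\}\le1-1/\tau$.

The first model has matrix $P^{(0)}$ at every covariate value and independent censoring. If $p=0$, the second model has matrix $P^{(\xi_1)}$. If $p\ge1$, it has matrix $P^{(\xi(z'))}$ at $z'$, where
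$$\xi(z')=\xi_1\big(1-\|z'-z\|/h\big)_+^\alpha,\qquad h=(\tau_*^{4r-4}/n)^{1/(2\alpha+p)}\le1.$$
The entries have Hölder constant at most $C\varepsilon\xi_1h^{-\alpha}\le Cc_1$, which is at most $C_H$ for small $c_1$. At each covariate value we use the censoring constructed above. Both models belong to $\mathcal M_\tau$.

Averaging (14) over $Z$ gives $H^2\le Cc_1^2/n$. By (15), the squared distance between the targets is at least $c\,\varepsilon\xi_1^2\ge c\,c_1^2\varrho_n$. Inequality (2) proves that $\mathcal R_n\ge c\varrho_n$. Finally, $\mathcal R_n^{\rm all}\ge\mathcal R_n$. $\square$

### 5.6 Proof of Theorem 3.2

The cure rate is $1-u_P(0)_1$. By (8), the cure rate of $\hat P$ has mean squared error at most $C\tau^{4r-2}/n$. This proves sufficiency.

For necessity, the classes increase with $\tau$, so it suffices to consider $\tau=c_2n^{1/(4r-2)}$ for an arbitrary fixed $c_2>0$ and large $n$.

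Use the family of Section 5.5, but start the curve from $q_i=i-1$ and $\theta_i=1/2$. Under $P^{(0)}$ the state $x_1$ is now absorbing, and the cure rate is at least $1/(2r)$. Applying (11) at $\xi=0$ to $F(q)=q\prod_{i\ge2}(q-q_i)^2$ gives $\dot q_1>0$. So for small $\xi>0$ we have $0<q_1(\xi)<1$, and $P^{(\xi)}$ has cure rate zero.

Set $\varepsilon=1/(\tau q_1(\xi))$. For fixed $\xi$ and large $n$, both matrices are well defined and satisfy the spectral condition of $\mathcal M_\tau$.

We next bound $\gamma$ for $P'=P^{(\xi)}$. From any non-terminal state, the chain reaches $x_1$ by step $j_0=\ell+\lceil1/\varepsilon\rceil$ with probability at least $c$. From $x_1$ it dies with probability $1/\tau$ at each step. Thus $\gamma_j\ge c\tau^{-1}(1-1/\tau)^{j-1}$ for $j>j_0$. Since $1/\varepsilon\le\tau$, summation gives $\gamma\ge c$, with $c$ independent of $\xi$.

Consider the horizons $k>\ell$ with $\rho^{-k}\le\varepsilon^{-1/2}$. They satisfy $k\le C\log(1/\varepsilon)$, so $k\le1/\varepsilon$ for large $n$. The proof of (12) is unchanged, and it shows that $J\to1$ uniformly over these horizons. The density $\Lambda$ vanishes on the paths that have died from $x_1$ by step $k$. On all other paths, and in particular on $\{S>k\}$, we have $|\log\Lambda|\le C\xi$.

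Fix $\xi$ small enough and then take $n$ large. Lemma 5.3 applies at all these horizons, with $J\ge1/2$. At the other horizons, take $\mu_k=\mathbb Q'$ and $\Delta_k=\infty$. By Lemma 5.2 and Markov's inequality,
$$H^2\le C\varepsilon^{4r-2}+C\,\mathbb P\big(\rho^{-L}>\varepsilon^{-1/2}\big)\le C\varepsilon^{4r-2}+C\varepsilon^{4r}\,\mathbb E\big[\rho^{-8rL}\big]=O(1/n).$$
The two cure rates differ by at least $1/(2r)$. By (2), the minimax squared error stays bounded away from zero. $\square$
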